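# A Gap in the Convergence Rates of Sample Average Approximation for Complementarity Constraints with Regular Branches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how slowly the Sample Average Approximation (SAA) method can converge for a stochastic program with complementarity constraints when strict complementarity fails. We consider smooth, light-tailed data and a strict local minimizer at which every complementarity branch has linearly independent gradients. We also suppose that the linearized constraints are solvable for every right-hand side. For nondegenerate noise this last condition is necessary for root-$N$ consistency, and we show that it makes the failure probability of SAA $O(1/N)$. If the active gradients satisfy at most three independent linear relations, the failure probability is exponentially small. Both results are sharp. With four biactive pairs every rate $N^{-\alpha}$, $\alpha\ge1$, occurs, and in an affine example with bounded noise SAA converges in probability but is almost surely infeasible infinitely often. Under the same assumptions, Scholtes' regularization with parameter $N^{-s}$ converges almost surely for $0<s<3/2$. In the affine example almost sure convergence fails for $s\ge3/2$, and it fails for the smoothed min-function with every choice of parameters.

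*Mathematics subject classification:* 90C15, 90C31, 90C33.

*Key words:* Sample average approximation, Complementarity constraints, Biactive pairs, Rate of convergence, Complementary cones.

## 1. Introduction

This paper concerns the Stochastic Mathematical Program with Complementarity Constraints (SMPCC)

$$\min_{x\in\mathcal X}\ \bar f(x)\quad\text{s.t.}\quad 0\le \bar F(x)\perp\bar G(x)\ge0, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ and $\bar f,\bar F,\bar G$ are the expectations of random functions $f(x,\xi)\in\mathbb R$ and $F(x,\xi),G(x,\xi)\in\mathbb R^m$. Given an i.i.d. sequence $\xi^1,\xi^2,\dots$, the SAA program replaces each expectation by the average over the first $N$ observations:

$$\min_{x\in\mathcal X}\ \hat f_N(x)\quad\text{s.t.}\quad 0\le \hat F_N(x)\perp\hat G_N(x)\ge0. \tag{1.2}$$

The model is due to Birbil, Gürkan and Listes [1]. Meng and Xu [10] proved exponential convergence of weak stationary points of (1.2), assuming lower-level strict complementarity and a nonsingular KKT matrix. They asked whether weaker assumptions suffice. The question already arises in their Example 5.2, whose solution is biactive and has three active constraints in two variables. They also tested Scholtes' regularization [13] against a smoothing scheme, without finding either one superior.

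Liu, Xu and Lin [8] and Liu, Xu and Ye [9] later obtained exponential rates for optimal values, M-stationary points and penalized SAA. These analyses rest on error bounds for the constraints, typically secured by the No Nonzero Abnormal Multiplier Constraint Qualification (NNAMCQ). A smoothing SAA method is analyzed in [15]. At the other extreme, Lew, Bonalli and Pavone [7] noted that, without a constraint qualification, sampled equality constraints can be infeasible with constant probability. They restored consistency by relaxing those constraints by slightly more than $N^{-1/2}$.

We ask what lies between these two behaviors. *Suppose that strict complementarity is dropped, but the linear independence required in [10] is kept on every branch. If SAA still converges, must it converge exponentially fast? If not, how slow can it be?*

We answer this at a strict local minimizer, for smooth light-tailed data. Let $d$ be the number of independent linear relations among the active gradients. It is at most the number of biactive pairs. Suppose that the linearized constraints are solvable for every right-hand side, which we call the covering condition.

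- If $d\le3$, convergence is exponential. The assumptions on the constraints are strictly weaker than the NNAMCQ.
- For every $d$, the failure probability is $O(1/N)$ if the noise is nondegenerate.
- For $d=4$, every rate $N^{-\alpha}$ with $\alpha\ge1$ occurs, and almost sure convergence can fail.
- Regularization with parameter $N^{-s}$, $0<s<3/2$, restores almost sure convergence. The exponent $3/2$ is sharp, and no choice of smoothing parameters gives the same guarantee.

For nondegenerate noise the covering condition is necessary for root-$N$ consistency. If in addition $n=m$ or the constraints are affine, as in all test problems of [10], it is necessary even for consistency. In these cases there is a gap: the failure probability either stays away from zero or is $O(1/N)$.

The proofs use Murty's complementary cones [11]. The closest geometric work is that of Kelly and Watson [6], who discovered that the set of nondegenerate Q-matrices is open in order three but not in order four. See also [5], where local coverings are studied by projection, as they are below. The threshold between three and four thus goes back to [6]. Here we bound, in every dimension, the region that a perturbation can uncover. We also prove three-dimensional stability for any number of pairs and for nonlinear perturbations, and we construct an example that attains the general bound.

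Section 2 contains the assumptions and Section 3 the geometric results. Section 4 derives the rates of convergence. Section 5 presents the examples.

## 2. Preliminaries

Let $x^*$ be a feasible point of (1.1) in the interior of $\mathcal X$. We translate it to $x^*=0$. Norms are Euclidean, and $C,\beta$ denote positive constants, independent of $N$, that may change from line to line. An index $i$ is *biactive* if $\bar F_i(0)=\bar G_i(0)=0$, and $k$ is the number of such indices. A feasible point in the interior of $\mathcal X$ is *weakly stationary* [12] if the objective gradient is a linear combination of the active constraint gradients.

**Assumption 2.1.** *The point $0$ is the unique minimizer of (1.1) over a closed ball $U\subset\mathcal X$ centered at $0$. The map $(f,F,G)(\cdot,\xi)$ has a Lipschitz derivative on $U$ with modulus $\kappa(\xi)$. This modulus, and the values and first derivatives at $0$, have finite moment generating functions near zero.*

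Let $\mathcal S_N$ be the set of minimizers of (1.2) over $U$. For $\epsilon>0$ smaller than the radius of $U$, the *failure probability* is

$$p_N(\epsilon):=\mathrm{Prob}\{\mathcal S_N=\emptyset\ \text{ or }\ \|x\|\ge\epsilon\text{ for some }x\in\mathcal S_N\}.$$

A *branch* is a choice, for each $i=1,\dots,m$, of one of the functions $\bar F_i,\bar G_i$ that vanishes at $0$.

**Assumption 2.2.** *Every branch is regular, that is, its $m$ gradients at $0$ are linearly independent.*

Under strict complementarity there is only one branch, and Assumption 2.2 follows from the nonsingularity condition of [10, Theorem 3.1].

Let $\Phi(x,\xi)\in\mathbb R^{m+k}$ list the components of $F$ and $G$ whose expectations vanish at $0$. Let $J$ be the Jacobian of $\bar\Phi$ at $0$, and put

$$d:=m+k-\operatorname{rank}J.$$

Under Assumption 2.2 we have $0\le d\le k$, with $d=k$ if $n=m$. The case $d=0$ is the MPEC-LICQ.

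Let $D\subset\mathbb R^{m+k}$ consist of the vectors whose two entries in each biactive pair are nonnegative and complementary, and whose other entries vanish. Choose a $d\times(m+k)$ matrix $A$ with orthonormal rows and $\ker A=\operatorname{range}J$. Let $a_i,b_i$ be its columns in the biactive pair $i$, and define the closed cone

$$K:=A(D)=\sum_{i\text{ biactive}}\big(\mathbb R_+a_i\cup\mathbb R_+b_i\big).$$

The *covering condition* is $K=\mathbb R^d$. Equivalently, $u+Jx\in D$ is solvable for every $u\in\mathbb R^{m+k}$.

**Assumption 2.3.** *The covariance matrix of $A\Phi(0,\xi)$ is nonsingular.*

**Lemma 2.1.** *Under Assumption 2.2, for every nonzero linear functional $\nu$ on $\mathbb R^d$ there is a biactive pair with $\nu(a_i)\nu(b_i)\neq0$.*

*Proof.* Otherwise the nonzero row vector $\nu A$ has at most one nonzero entry in each pair. Then $\nu AJ=0$ is a linear dependence within a branch. ∎

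We call such a pair *transversal* to $\nu$.

**Remark 2.1.** The NNAMCQ excludes every nontrivial relation among the active gradients whose two coefficients in each biactive pair either have product zero or are both positive. It therefore implies Assumption 2.2. It also makes the linearized system metrically regular, which gives the covering condition.

The converse fails for $\bar F(x)=x$ and $\bar G(x)=(2x_2-x_1,\,2x_1-x_2)$. In a suitable basis the two pairs of columns are $\{(1,-2),(1,0)\}$ and $\{(-2,1),(0,1)\}$. The branches are regular and $K=\mathbb R^2$, but $\nabla\bar F_1+\nabla\bar G_1-2\nabla\bar F_2=0$.

We next record some standard estimates. Let $\zeta(\xi)$ list the centered values and first derivatives of $F$ and $G$ at $0$, and put $\Delta_N:=\|N^{-1}\sum_{i\le N}\zeta(\xi^i)\|$. Under Assumption 2.1, Bernstein's inequality and the uniform estimate [14, Theorem 5.1] give, for $0<\tau\le1$,

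$$\mathrm{Prob}\{\Delta_N\ge\tau\}\le Ce^{-\beta N\tau^2}, \tag{2.1}$$

$$\mathrm{Prob}\Big\{\sup_U\|(\hat f_N,\hat F_N,\hat G_N)-(\bar f,\bar F,\bar G)\|\ge\tau\Big\}\le C(\tau)e^{-\beta(\tau)N}. \tag{2.2}$$

Let $\bar\kappa:=\mathbb E\kappa+1$. Let $\mathcal G_N$ be the event that $\Delta_N\le\delta$ and the sample mean of $\kappa$ is at most $\bar\kappa$. Here $\delta>0$ is a small constant, which we shall decrease finitely many times. The complement of $\mathcal G_N$ has exponentially small probability. Write

$$\hat\Phi_N(x)=u_N+Jx+R_N(x),\qquad u_N:=\hat\Phi_N(0).$$

On $\mathcal G_N$,

$$\|u_N\|\le\Delta_N,\qquad R_N(0)=0,\qquad\|\nabla R_N(x)\|\le\Delta_N+\bar\kappa\|x\|. \tag{2.3}$$

On this event the sampled constraints not listed in $\Phi$ are positive on a fixed neighborhood of $0$. In that neighborhood, $x$ is feasible for (1.2) exactly when $\hat\Phi_N(x)\in D$.

## 3. Perturbation of Complementary Cones

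Throughout this section $d\ge1$, and Assumption 2.2 and the covering condition hold. We study the equation

$$Ay+r(y)=q,\qquad y\in D, \tag{3.1}$$

where $r$ is continuous and small. Call a closed cone $\Sigma\subset\mathbb R^d$ *exceptional* if there are $c_0,C_0>0$ with the following property. For every $q$, equation (3.1) has a solution in $D_q:=\{y\in D:\|y\|\le C_0\|q\|\}$ whenever $r$ is continuous on $D_q$ and

$$\sup_{D_q}\|r\|\le c_0\operatorname{dist}(q,\Sigma).$$

We call the $2k$ labelled vectors $a_i,b_i$ *generators*. A set of generators is *complementary* if its members come from different pairs. A *basic cone* is a cone spanned by a complementary basis of $\mathbb R^d$. By Carathéodory's theorem, $K$ is the union of the basic cones and finitely many lower-dimensional cones. Since the basic cones are closed, they cover $\mathbb R^d$.

On a basic cone, taking coordinates gives a linear right inverse of $A$ with values in $D$. Suppose that two basic cones share $d-1$ generators and lie on opposite sides of their span. Then their inverses combine into a continuous right inverse on the union.

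Finally, let $\varphi$ be a continuous right inverse, with values in $D$, on the closed ball with center $q$ and radius $\rho$. If $\|r\|\le\rho$ on the image of $\varphi$, then (3.1) is solvable. This follows from Brouwer's theorem applied to

$$w\mapsto q-r(\varphi(w)). \tag{3.2}$$

**Proposition 3.1.** *If $d\ge2$, some finite union of linear subspaces of codimension two is exceptional. If $d\le2$, then $\{0\}$ is exceptional.*

*Proof.* For $d=1$ apply (3.2) on each half-line. Let $d\ge2$. Let $\mathcal H$ be the finite family of hyperplanes spanned by facets of basic cones, and let $\Sigma$ be the union of the intersections of two distinct members of $\mathcal H$. For $d=2$ this is $\{0\}$.

The distance to the intersection of two such hyperplanes is at most a constant times the larger of the distances to them. Hence there is $c\in(0,1)$ such that, for $q\notin\Sigma$, the open ball $B$ with center $q$ and radius $c\operatorname{dist}(q,\Sigma)$ meets at most one member of $\mathcal H$.

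We claim that $B$ lies in one basic cone, or in two that share $d-1$ generators and lie on opposite sides of their span. This is clear if $B$ meets no member of $\mathcal H$.

Suppose that $B$ meets $H=\ker\nu\in\mathcal H$. Each half $B^\pm=B\cap\{\pm\nu>0\}$ lies in a basic cone $Q^\pm$. If one of these cones has no facet in $H$, it contains $B$. Otherwise $Q^\pm$ has a facet spanned by a complementary set $S^\pm\subset H$, and both facets contain $B\cap H$.

Take a pair $i$ transversal to $\nu$. It contributes to neither $S^+$ nor $S^-$. By symmetry assume $\nu(a_i)<0$. Then $S^+\cup\{a_i\}$ spans a basic cone. This cone contains $B^-$, because it contains $B\cap H$ and its other facet hyperplanes miss $B$. Together with $Q^+$, it proves the claim.

We obtain a continuous right inverse $\varphi$ on $B$ with $\|\varphi(w)\|\le C\|w\|\le2C\|q\|$, where $C$ does not depend on $q$. Now (3.2) gives the assertion with $c_0=c/2$ and $C_0=2C$. For $q\in\Sigma$ we have $r=0$, and any basic cone containing $q$ gives a solution. ∎

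**Proposition 3.2.** *If $d=3$, then $\{0\}$ is exceptional, whatever the number of pairs.*

*Proof.* Call $q$ *stable* if there are $\rho,\eta>0$ such that (3.1) is solvable in $D\cap\{\|y\|\le\rho\}$ for every continuous $r$ bounded by $\eta$ on that set. All points within $\eta/2$ of $q$ are then stable with constants $\rho,\eta/2$. By compactness and homogeneity, it suffices to show that every unit vector is stable. Suppose that a unit vector $q$ is not, and write $\bar v$ for the projection of $v$ onto the plane $q^\perp$.

*Step 1. The projected covering.* A *support* is a complementary, linearly independent set of generators of which $q$ is a strictly positive combination. By (3.2), no support has three elements.

Let $S$ be a support with two elements, and write its span as $\ker\nu_S$. If the pairs not used by $S$ contained generators on both sides of this span, two basic cones would give a continuous right inverse near $q$. We can therefore choose the sign of $\nu_S$ so that

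$$\nu_S\ge0\text{ on all pairs not used by }S;\quad\text{in particular, }\nu_S>0\text{ on all pairs transversal to it.} \tag{3.3}$$

Put $H_S:=\{z\in q^\perp:\nu_S(z)\ge0\}$. Let $I$ be the set of pairs containing a positive multiple of $q$. For $j\in I$ put

$$T_j:=\sum_{i\ne j}(\mathbb R_+\bar a_i\cup\mathbb R_+\bar b_i).$$

The basic cones containing $q$ cover a neighborhood of $q$, and each projects into some $H_S$ or $T_j$. Hence

$$q^\perp=\bigcup_SH_S\ \cup\ \bigcup_{j\in I}T_j. \tag{3.4}$$

*Step 2. The set $I$ is nonempty.* Otherwise the half-planes $H_S$ cover the plane. By the theorems of Gordan and Carathéodory, two or three of the $\nu_S$ sum to zero after positive rescaling. Two cannot, since both would be positive on a transversal pair. Thus $\nu_1+\nu_2+\nu_3=0$ for supports $S_1,S_2,S_3$, and any two of these functionals have common kernel $\mathbb Rq$.

Let $\{i,j,l\}=\{1,2,3\}$. After positive rescaling of the generators, $S_l=\{v_{ij},v_{ji}\}$, where

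$$\nu_i(v_{ij})=1,\qquad\nu_j(v_{ij})=-1,\qquad\nu_l(v_{ij})=0,$$

and $v_{ij}+v_{ji}$ is a positive multiple of $q$. Since $\nu_j(v_{ij})<0$, the pair containing $v_{ij}$ is used by $S_j$. Its other member is therefore $v_{il}$ or $v_{li}$. In the second case $\nu_i$ would take the values $1$ and $-1$ on this pair, contrary to (3.3). So the pair is $\{v_{ij},v_{il}\}$.

It follows that $\{v_{12},v_{23},v_{31}\}$ and $\{v_{21},v_{32},v_{13}\}$ are complementary. The sum of each triple lies in $\mathbb Rq$, and the sum of all six vectors is a positive multiple of $q$. Hence one triple sums to a positive multiple of $q$. Its projections span the plane, so it is a support with three elements, a contradiction.

*Step 3. A closed walk around the origin.* Form a graph $\Gamma$ on the generators with nonzero projection. Join $u$ and $v$ if

- they come from different pairs,
- their projections do not point in opposite directions, and
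- some pair in $I$ contains neither of them.

Map this edge to the segment $[\bar u,\bar v]$, which misses the origin. We claim that some closed walk has nonzero winding number.

*Case (a): the sets $T_j$ cover the plane.* Each $T_j$ is a finite union of rays and of cones over edges. So the cones over the edges cover the plane.

Group the vertices into classes according to their pairs, with two modifications. If $|I|=1$, discard the pair in $I$. If $|I|=2$, merge the at most two vertices from the pairs in $I$ into one class. Each class now has at most two vertices, and vertices are adjacent exactly when they lie in different classes and are not opposite. By Lemma 2.1, for each line through the origin some class has two vertices, both off that line.

We show that any two vertices $u,v$ are joined by a walk of total angle less than $2\pi$. This is clear if they have a common neighbor or are adjacent. If they are opposite, a class off their common line supplies a common neighbor. There remains the case where they lie in the same class, are not opposite, and have no common neighbor. Choose $w$ in a class off $\mathbb R\bar u$, and $w'$ in a class off $\mathbb R\bar v$. Then $w$ is opposite to $v$, $w'$ is opposite to $u$, and their classes differ. The angle $\vartheta$ between $\bar u$ and $\bar v$ lies in $(0,\pi)$, and the walk $u,w,w',v$ has total angle $2\pi-\vartheta$.

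If all closed walks had winding number zero, the polar angle would have a continuous real-valued lift to the graph. Its range would be an interval of length less than $2\pi$. This contradicts the covering of the plane.

*Case (b): the sets $T_j$ do not cover the plane.* By (3.4), some $H_S$ is not contained in their union. Let $w$ belong to a pair transversal to $\nu_S$. This pair is not in $I$, and

$$H_S=\bigcup_{v\in S}\operatorname{cone}(\bar v,\bar w).$$

Each of these two cones would lie in some $T_j$ if $|I|\ge2$, or if $S$ used no pair in $I$. We may thus assume that $I=\{1\}$, that $a_1$ is a positive multiple of $q$, and that $S=\{b_1,a_2\}$.

By the same argument, every $S'$ with $H_{S'}\not\subset T_1$ contains $b_1$. It then has the same span as $S$, and $H_{S'}=H_S$ by (3.3). Hence $T_1\cup H_S$ is the whole plane.

All pairs other than 1 and 2 project into $H_S$, so $\bar b_2\notin H_S$. Choose linear coordinates in which $H_S$ is the upper half-plane, $\bar a_2=(1,0)$ and $\bar b_2=(0,-1)$. Representations of $(\pm1,-1)$ in $T_1$ must use $b_2$, and hence cannot use $a_2$. So there are generators $u,v$ outside pairs 1 and 2 whose projections have negative and positive first coordinates, respectively.

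If $\bar u$ is off the horizontal axis, the walk $b_2,v,a_2,u,b_2$ winds once. Otherwise $u$ and $w$ come from different pairs, and $b_2,v,a_2,w,u,b_2$ winds once. This proves the claim.

*Step 4. A degree argument.* For $j\in I$ choose $y^j\in D$, supported in pair $j$, with $Ay^j=q$. The convex hull $\Lambda$ of these vectors lies in $D$.

We construct a loop $\ell_0$ in $\Lambda$ and a loop $\ell_1$ in $D$. Along an edge of the walk, $\ell_1$ interpolates between the coordinate vectors of its endpoints, while $\ell_0=y^j$ for a pair $j\in I$ avoided by the edge. At each vertex, $\ell_1$ rests while $\ell_0$ moves linearly to the next $y^j$. Then $\ell_0+t\ell_1\in D$ for every $t\ge0$.

Fix a small $t>0$. By decreasing $t$ to zero and then contracting $\ell_0$ in $\Lambda$, we extend $\ell_0+t\ell_1$ to a continuous map $\sigma$ from the closed unit disc into $D$, with $\|A\sigma-q\|\le1/4$. On the product of the disc and $[1/2,2]$, consider

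$$(z,\tau)\mapsto A(\tau\sigma(z))-q=\big(\tau\,\overline{A\sigma(z)},\ \tau\langle A\sigma(z),q\rangle-1\big)\in q^\perp\times\mathbb R.$$

The linear homotopy to $(\overline{A\sigma(z)},\tau-1)$ has no zero on the boundary. The degree is therefore, up to sign, the winding number of the walk. Since it is nonzero, a zero persists after adding $r(\tau\sigma(z))$ for every sufficiently small continuous $r$. Thus $q$ is stable, a contradiction. ∎

## 4. Rates of Convergence

We treat (1.2) together with its Scholtes regularization

$$\min_{x\in\mathcal X}\ \hat f_N(x)\quad\text{s.t.}\quad\hat F_N(x)\ge0,\quad\hat G_N(x)\ge0,\quad\hat F_{N,i}(x)\hat G_{N,i}(x)\le t_N\quad(i=1,\dots,m). \tag{4.1}$$

Program (1.2) is the case $t_N=0$. When the covering condition holds, let $\Sigma=\{0\}$ if $d\le3$, and let $\Sigma$ be given by Proposition 3.1 otherwise.

**Lemma 4.1.** *Suppose that Assumptions 2.1–2.2 and the covering condition hold. There are constants $C_1,C_2$ such that, for small $\delta$, the following statements hold on $\mathcal G_N$. Here $\eta_N$ is the Lipschitz constant of $R_N$ on the ball $\|x\|\le C_1\Delta_N$, so that $\eta_N\le(1+\bar\kappa C_1)\Delta_N$.*

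*(a) Program (1.2) has a feasible point in this ball if $d\le3$, or if $\operatorname{dist}(Au_N,\Sigma)\ge C_2\eta_N\Delta_N$.*

*(b) Program (4.1) has a feasible point in this ball if $t_N\ge C_2\Delta_N^3$.*

*Proof.* We omit the subscript $N$. Let $J^+$ be the pseudoinverse of $J$, and put $\gamma=\|J^+\|$ and $C_1=2\gamma(3C_0+1)$, with $C_0=1$ if $d=0$. Take $\delta$ so small that $\gamma\eta\le1/2$ and $C_1\eta\le1$.

For $\|y\|\le3C_0\Delta$, the map $x\mapsto J^+(y-u-R(x))$ is a contraction of the ball $\|x\|\le C_1\Delta$ into itself. Its fixed point $x(y)$ is $2\gamma$-Lipschitz in $y$. Set

$$q:=A\big(u+R(x(0))\big),\qquad r(y):=A\big(R(x(0))-R(x(y))\big).$$

Then

$$\|q-Au\|\le C_1\eta\Delta,\qquad\|q\|\le2\Delta,\qquad\|r(y)\|\le2\gamma\eta\|y\|.$$

If $Ay+r(y)=q$, then $y-u-R(x(y))$ lies in the range of $J$. The fixed point equation then gives $\hat\Phi(x(y))=y$. For $d=0$ we may take $y=0$, so let $d\ge1$.

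(a) On $D_q$ we have $\|r\|\le2\gamma C_0\eta\|q\|$. If $\Sigma=\{0\}$, this is at most $c_0\|q\|$ for small $\delta$. In the other case it is at most $4\gamma C_0\eta\Delta$, while $\operatorname{dist}(q,\Sigma)\ge(C_2-C_1)\eta\Delta$. For large $C_2$, Propositions 3.1 and 3.2 give a solution $y\in D$.

(b) Choose $y^0\in D_q$ with $Ay^0=q$. For each coordinate vector $e_j$ of $\mathbb R^d$, fix $y^{\pm j}\in D$ with $Ay^{\pm j}=\pm e_j$. Define

$$\varphi(w):=\sum_j\big(\max(w_j,0)\,y^{+j}+\max(-w_j,0)\,y^{-j}\big).$$

This is a continuous nonnegative right inverse of $A$, and $\|\varphi(w)\|\le C\|w\|$. On the ball $\|w\|\le6\gamma C_0\eta\Delta$ we have $\|y^0+\varphi(w)\|\le3C_0\Delta$ if $\delta$ is small. So $w\mapsto-r(y^0+\varphi(w))$ maps this ball into itself and has a fixed point $w$.

The vector $y=y^0+\varphi(w)$ satisfies $Ay+r(y)=q$. It is nonnegative and vanishes outside the biactive pairs. In each biactive pair one entry of $y^0$ is zero, so the product of the two entries of $y$ is at most $\|\varphi(w)\|\,\|y\|\le C\Delta^3$. ∎

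**Lemma 4.2.** *Suppose that Assumptions 2.1 and 2.3 hold. Let $L\subset\mathbb R^d$ be a subspace of codimension two, and let $M>0$. Then*

$$\mathrm{Prob}\{\operatorname{dist}(Au_N,L)\le M\Delta_N^{1+\alpha}\}=O(N^{-\alpha})$$

*for $\alpha=1$. If $A\Phi(0,\xi)$ is bounded and has a bounded density, this holds for every $\alpha\ge1$.*

*Proof.* Let $X^i$ be the projection of $A\Phi(0,\xi^i)$ onto the plane $L^\perp$. Its covariance is nonsingular, so its characteristic function has modulus at most $e^{-\beta\|v\|^2}$ for small $v$. Esseen's concentration inequality [3], together with a covering by balls of fixed radius, gives

$$\sup_z\mathrm{Prob}\Big\{\Big\|\sum_{i\le l}X^i-z\Big\|\le T\Big\}\le\frac{C(1+T^2)}{l}\qquad(T\ge0,\ l\ge1). \tag{4.2}$$

Under the density hypothesis, the local limit theorem [4] bounds the density of the sum by $C/l$. Then $1+T^2$ can be replaced by $T^2$.

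Split the sample into parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $Z_1,Z_2$ be the sums of $\zeta(\xi^i)$ over the two parts, and put $Y_j:=MN(2\|Z_j\|/N)^{1+\alpha}$. The event in question implies $\|\sum_{i\le N}X^i\|\le Y_j$ for $j=1$ or $j=2$. Condition on part $j$ and apply (4.2) to the other part. Since $\mathbb E\|Z_j\|^{2+2\alpha}=O(N^{1+\alpha})$, we have $\mathbb EY_j^2=O(N^{1-\alpha})$. Both assertions follow. ∎

We can now prove the main result.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) If the covering condition holds and $d\le3$, then $p_N(\epsilon)\le C(\epsilon)e^{-\beta(\epsilon)N}$.*

*(ii) If the covering condition and Assumption 2.3 hold, then for every $d$*

$$p_N(\epsilon)\le \frac CN+C(\epsilon)e^{-\beta(\epsilon)N}.$$

*(iii) Suppose that the covering condition fails and Assumption 2.3 holds. For any radii $\rho_N=o(N^{-1/4})$, the probability that (1.2) has no feasible point with $\|x\|\le\rho_N$ has a positive lower limit. If $n=m$, or if $F(\cdot,\xi)$ and $G(\cdot,\xi)$ are affine, the same holds for every sufficiently small fixed radius.*

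*Proof.* Given $\epsilon$, there is $\tau>0$ with the following property. Suppose that the uniform error in (2.2) is at most $\tau$, that $t_N\le\tau$, and that (4.1) has a feasible point with $\|x\|\le\tau$. Then the minimizers of (4.1) over $U$ exist and all have norm less than $\epsilon$. Otherwise, letting $\tau\to0$ and using compactness, we would obtain a feasible point $x\in U$ of (1.1) with $\|x\|\ge\epsilon$ and $\bar f(x)\le\bar f(0)$.

Part (i) now follows from Lemma 4.1(a), (2.1) and (2.2). In part (ii), with $d\ge4$, we must also exclude the event $\operatorname{dist}(Au_N,\Sigma)\le C\Delta_N^2$. By Lemma 4.2 its probability is $O(1/N)$.

For (iii), suppose that $\mathcal G_N$ occurs and that there is a feasible point with $\|x\|\le\rho$, where $\rho$ is small. Then $Au_N+AR_N(x)\in K$, so (2.3) gives

$$\operatorname{dist}(\sqrt NAu_N,K)\le\sqrt N(\Delta_N+\bar\kappa\rho)\rho. \tag{4.3}$$

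By the central limit theorem, $\sqrt N(Au_N,\Delta_N)$ converges in distribution to a pair $(Z,W)$, where $Z$ is a nondegenerate Gaussian vector. Since $K$ is closed and proper, $\operatorname{dist}(Z,K)>0$ with positive probability. For $\rho=\rho_N$ the right side of (4.3) tends to zero in probability. This proves the first assertion.

In the affine case the term $\bar\kappa\rho$ is absent, and $\mathrm{Prob}\{\operatorname{dist}(Z,K)>\rho W\}>0$ for small fixed $\rho$.

If $n=m$, the sampled functions of some branch vanish at $x$. Assumption 2.2 and (2.3) give $\|x\|\le C(\Delta_N+(\delta+\bar\kappa\rho)\|x\|)$. For small $\delta$ and $\rho$ this yields $\|x\|\le2C\Delta_N$. With probability tending to one this is less than $N^{-1/3}$, so the first assertion applies. ∎

**Corollary 4.1.** *Suppose that Assumptions 2.1–2.3 hold, and that $n=m$ or the constraints are affine in $x$. For all sufficiently small $\epsilon$, either $\liminf_Np_N(\epsilon)>0$ or $p_N(\epsilon)=O(1/N)$. In the second case the decay is exponential if $d\le3$. The same statements hold for the probability that (1.2) has no weak stationary point within distance $\epsilon$ of $x^*$.*

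*Proof.* Only the last statement needs an argument. Weak stationary points are feasible, so the lower bound carries over. For the upper bound, a local minimizer under affine constraints is weakly stationary. If $n=m$, then on $\mathcal G_N$ the active gradients at every feasible point near $0$ span $\mathbb R^n$. Every such point is therefore weakly stationary. ∎

For $n=m$, Assumption 2.2 makes $x^*$ an isolated feasible point, so strict local minimality is automatic. For $n>m$ we make no claim about stationary points of (1.1) that are not strict local minimizers.

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.2 and the covering condition hold, and let $0<t_N\to0$. For large $N$, the failure probability of (4.1) is at most*

$$C\exp(-\beta Nt_N^{2/3})+C(\epsilon)e^{-\beta(\epsilon)N}.$$

*In particular, let $t_N=N^{-s}$ with $0<s<3/2$. Then w.p.1 the minimizers of (4.1) over $U$ exist for all large $N$ and converge to $x^*$.*

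*Proof.* Repeat the proof of Theorem 4.1(i) with Lemma 4.1(b), and bound $\mathrm{Prob}\{C_2\Delta_N^3>t_N\}$ by (2.1). The last assertion follows from the Borel–Cantelli lemma. ∎

## 5. Examples with Four Biactive Pairs

We now show that the bound $d\le3$, the rate $1/N$ and the exponent $3/2$ cannot be improved. We also examine the smoothing scheme of [10], which replaces $\min(a,b)=0$ by $a+b=\sqrt{(a-b)^2+\mu_N^2}$ with $\mu_N>0$. Its constraints are

$$\hat F_N(x)>0,\qquad\hat G_N(x)>0,\qquad\hat F_{N,i}(x)\hat G_{N,i}(x)=\mu_N^2/4\quad(i=1,\dots,m). \tag{5.1}$$

**Example 5.1.** Let $n=m=4$, $\alpha\ge1$ and $f(x,\xi)=\|x\|^2$. Let $\xi$ be uniform on $[-1,1]^5$, and put

$$F=\begin{pmatrix}x_1\\x_2\\x_3\\-x_1+2x_2+2x_3-x_4+\xi_3\end{pmatrix},\qquad G=\begin{pmatrix}g+x_3-x_4+\xi_1\\x_1-x_4+\xi_2\\x_2-x_4\\4x_1-x_2-x_3-x_4+\xi_4\end{pmatrix},$$

where $g=\xi_5x_1$ if $\alpha=1$ and $g=|x_1|^{1+\alpha}$ if $\alpha>1$. Take $\mathcal X=U$ to be a sufficiently small ball about $x^*=0$. For $\alpha=1$ the constraints are affine.

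We verify the assumptions. The indices of the first three pairs, and of $x_1,x_2,x_3$, are read modulo three.

*Regular branches.* Choose one linearized function from each of the first three pairs and set the three functions to zero. Choosing all $G_i$ gives the line through $(1,1,1,1)$, and choosing all $F_i$ gives the line through $-e_4$. Any other choice contains $G_i$ and $F_{i+1}$ for some $i$, and gives the line through $e_i$. On these vectors the linearized fourth pair takes the following values.

| direction | $(1,1,1,1)$ | $-e_4$ | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|
| $(F_4,G_4)$ | $(2,1)$ | $(1,1)$ | $(-1,4)$ | $(2,-1)$ | $(2,-1)$ |

No entry vanishes, so Assumption 2.2 holds and $d=k=4$. The origin is an isolated feasible point, and Assumption 2.1 follows. The solutions of the first three linearized pairs are exactly the nonnegative multiples of these five vectors.

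*Nondegenerate noise.* The gradients of $F_1,F_2,F_3,G_3$ form a basis. Hence $A\Phi(0,\xi)$ is an invertible linear image of $(\xi_1,\dots,\xi_4)$, and Assumption 2.3 holds.

*Covering.* Add arbitrary constants to the linearized functions. After a translation, the first three pairs read $0\le x_i\perp x_{i-1}-x_4+u_i\ge0$. Let $u_i$ be the smallest of the three constants. These pairs are satisfied on the connected set formed by the rays $u_ie_4-ze_4$ and $u_ie_4+ze_i$, $z\ge0$. By the table, $\min(F_4,G_4)$ tends to $+\infty$ along the first ray and to $-\infty$ along the second. It therefore has a zero, and the covering condition holds.

Let $\theta\in\mathbb R^5$ denote the sample mean. At a point with $x_1\ge0$, the sampled constraints are obtained by replacing $\xi$ with $\theta$ and $g$ with $\chi x_1$. Here $\chi=\theta_5$ if $\alpha=1$, and $\chi=x_1^\alpha$ otherwise. For the rest of this section $F,G$ denote these functions. In the next lemma, $\theta$ and $\chi$ are free parameters.

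**Lemma 5.1.** *There is $\tau\in(0,1/4]$ such that the following statements hold for all $\lambda,\mu>0$ and $|\chi|\le\tau$.*

*(a) Let $|\theta_1|,|\theta_2|\le\tau\lambda$ and $\theta_3,\theta_4\in[\lambda,2\lambda]$. If $F,G\ge0$ at $x$ and all four products are at most $\tau\lambda^2$, then $F_i,G_{i+1}\ge\lambda/2$ for some $i\in\{1,2,3\}$, with $i+1$ read modulo three.*

*(b) Let $|\theta_j|\le\tau\mu$ for $j\le4$. Then there is no $x$ at which $F,G>0$ and all four products equal $\mu^2/4$.*

*Proof.* By scaling take $\lambda=1$ and $\mu=1$. Suppose that one assertion fails along a sequence $\tau\to0$. The corresponding points $x$ are bounded, since otherwise a limit of $x/\|x\|$ would be a nonzero solution of the homogeneous linearized system. Pass to a convergent subsequence.

In (a), the limit satisfies all four complementarity conditions with $\chi=\theta_1=\theta_2=0$ and $\theta_3,\theta_4\in[1,2]$. By the table it is $\theta_3e_1$, $\theta_4e_2$ or $\theta_4e_3$. At each of these points $F_i=G_{i+1}\ge1$ for the corresponding $i$, a contradiction.

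In (b), the limit satisfies $x_i=1/(4(x_{i-1}-x_4))>0$ for $i=1,2,3$. A decreasing map has no nonconstant cycle of length three. Hence $x_1=x_2=x_3=z>0$ and $x_4=z-1/(4z)$. But then

$$F_4G_4=\Big(2z+\frac1{4z}\Big)\Big(z+\frac1{4z}\Big)>\frac14,$$

again a contradiction. ∎

When $\alpha>1$, we take $U$ so small that $|x_1|^\alpha\le\tau$ on $U$.

**Theorem 5.1.** *In Example 5.1 the following statements hold.*

*(i) For every $\alpha\ge1$ and every small $\epsilon>0$ there are $c,C>0$ such that, for large $N$,*

$$cN^{-\alpha}\le\mathrm{Prob}\{(1.2)\text{ is infeasible}\}\le p_N(\epsilon)\le CN^{-\alpha}.$$

*(ii) Let $\alpha=1$, and let $0\le t_N=O(N^{-3/2})$ be deterministic. Then w.p.1 program (4.1) is infeasible for infinitely many $N$. This includes program (1.2).*

*(iii) Let $\alpha=1$, and let $\mu_N>0$ be any deterministic sequence. Then w.p.1 system (5.1) is infeasible for infinitely many $N$.*

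*Proof.* Direct substitution gives

$$\begin{aligned}F_3+G_3&=(G_1+F_2)-\theta_1-\chi x_1,\\(1-\chi)F_1+G_1&=(G_2+F_3)+\theta_1-\theta_2,\\F_2+G_2&=(G_3+F_1)+\theta_2.\end{aligned} \tag{5.2}$$

Put $\lambda=N^{-1/2}$. If $\alpha=1$, let $h=M\lambda^2$ with a constant $M\ge1$. If $\alpha>1$, let $h=(\lambda/2)^{1+\alpha}/5$. Let $E_N$ be the event

$$\theta_1\in[-4h,-3h],\qquad\theta_2\in[-2h,-h],\qquad\theta_3,\theta_4\in[\lambda,2\lambda],$$

with the further requirement $\theta_5\in[10M\lambda,11M\lambda]$ if $\alpha=1$. By independence and the local limit theorem,

$$\mathrm{Prob}(E_N)\ge c(h/\lambda)^2\ge c'N^{-\alpha}$$

for large $N$.

Suppose that $N$ is large and $E_N$ occurs. Let $x\in U$ satisfy $F,G\ge0$, with all products at most $t\le\tau\lambda^2$. Take the index $i$ from Lemma 5.1(a). The bracket in the $i$th line of (5.2) is then at most $4t/\lambda$. The remaining terms on the right of that line sum to at most $-h$; for $i=1$ this uses $\chi x_1\ge5h$. Therefore

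$$0\le\text{left side of line }i\text{ of (5.2)}\le 4t/\lambda-h. \tag{5.3}$$

(i) For $t=0$, inequality (5.3) is impossible. This gives the lower bound. For $\alpha=1$ the upper bound is Theorem 4.1(ii). For $\alpha>1$ the only nonzero component of $R_N$ is $|x_1|^{1+\alpha}$, so $\eta_N\le C\Delta_N^\alpha$. The proof of Theorem 4.1(ii), with the second assertion of Lemma 4.2, then gives $O(N^{-\alpha})$.

(ii) Choose $M$ so that $4t_N<MN^{-3/2}$ for large $N$. By (5.3), $E_N$ then implies infeasibility. We show that $E_N$ occurs infinitely often.

The process $(N\theta_1,N\theta_2)$ is a centered planar random walk with steps uniform on a square. By the Chung–Fuchs theorem [2], it visits every nonempty open set infinitely often w.p.1. So it lies in $[-4M,-3M]\times[-2M,-M]$ at infinitely many times $N_1<N_2<\cdots$.

These times are independent of the other three coordinates. Condition on the times. By the central limit theorem, the probability that the remaining requirements of $E_{N_j}$ hold tends to a positive constant. Hence $E_N$ occurs infinitely often with positive probability. This event is invariant under finite permutations of the sample, so its probability is one by the Hewitt–Savage law [4].

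(iii) Suppose first that $\mu_N\le\tau\lambda$ for all large $N$. At a solution of (5.1), each left side of (5.2) is at least $\mu_N\sqrt{1-\tau}\ge\mu_N/2$ when $|\chi|\le\tau$, by the inequality of arithmetic and geometric means. On $E_N$, inequality (5.3) with $t=\mu_N^2/4$ bounds one of them by $\mu_N^2/\lambda\le\mu_N/4$. So $E_N$ implies infeasibility for large $N$, and we have shown that $E_N$ occurs infinitely often w.p.1.

Otherwise $\mu_N>\tau\lambda$ along a subsequence. Along it, Lemma 5.1(b) gives infeasibility whenever $|\theta_j|\le\tau^2\lambda$ for all $j$. The probability of this event has a positive limit. The Hewitt–Savage law again completes the proof. ∎

The identities (5.2) explain the example. When $\chi=0$, the three possible solutions require $\theta_1\le0$, $\theta_2\le\theta_1$ and $\theta_2\ge0$, respectively, and one of these inequalities always holds. A sampling error $\chi$ of order $N^{-1/2}$ shifts the first inequality by order $1/N$ and can uncover a small triangle. Proposition 3.1 shows that no regular system satisfying the covering condition loses a region of larger order.

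Theorems 4.2 and 5.1 also separate the two schemes compared in [10]. On the class of problems considered here, regularization with $t_N=1/N$ always converges almost surely, whereas no sequence of smoothing parameters has this property.
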